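# Dependence Limits for Simultaneous Testing of Between-layer Edges in Multiple Multi-layered Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-layered Gaussian graphical model, directed edges that differ across conditions can be located by applying the Benjamini–Hochberg procedure to debiased estimates. The available guarantee lets each of the $q$ lower-layer nodes have correlation up to $r$ with $q^\rho$ others, where $\rho<(1-r)/(1+r)$. We determine how far this range extends. The false discovery proportion is asymptotically at most its nominal value for every $\rho<1$, provided the smallest eigenvalue of the error correlation matrix is at least $(\log q)^{-\kappa}$ for some $\kappa<1$. With $q^\beta$ strong signals, it converges to the nominal value when $\rho+(1-\beta)r<1$, without any eigenvalue condition. Both results hold for any fixed number of conditions and allow $\log q=o(n^{1/2})$. Four examples show that none of these exponents can be improved.

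## 1 Introduction

Multi-omics studies measure several molecular layers on the same subjects, often in several disease subtypes. A basic task is to find the downstream molecules whose response to a given upstream molecule changes with the subtype. There are many candidates and few true changes. The candidates also belong to large, overlapping pathways, so their test statistics are dependent.

Majumdar and Michailidis (2022), henceforth MM, treat this task for two conditions by applying the procedure of Benjamini and Hochberg (1995), or BH, to debiased regression coefficients. Their Section 3.3 states that the false discovery proportion (FDP) converges to its nominal value under a dependence condition (D1). It requires all error correlations to be at most $r$, and each node to have $O(q^\rho)$ non-negligible correlations, with

$$\rho<\frac{1-r}{1+r}.\tag{1}$$

For $r=0.9$, this permits neighborhoods of size less than $q^{1/19}$.

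**Contributions.** We show that (1) should be replaced by two different thresholds.

1. *Control* of the FDP needs no relation between $\rho$ and $r$. Every $\rho<1$ is allowed under a mild lower bound on eigenvalues (Theorem 1). This is the main result.
2. *Exact calibration* holds when $\rho+(1-\beta)r<1$, where $q^\beta$ is a lower bound on the number of strong signals (Theorem 2). Under the signal condition of MM, this reads $\rho<1-r$.
3. Both thresholds are sharp (Theorem 3). Between them, BH is valid but can miss almost all signals that another threshold finds. Control can fail when neighborhoods are only required to have size $o(q)$.

No block, banded or stationary structure is assumed. The results also address two questions raised by MM: whether $\log q=O(n^\xi)$, $\xi<3/23$, can be relaxed to $\log q=o(n^{1/2})$, and how to control false discoveries of differential edges across more than two conditions.

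**Related work.** Condition (1) comes from Theorem 4.1 of Liu and Shao (2014), which also covers non-Gaussian data. They ask when stronger correlation makes BH fail. The exponent is where the variance of the number of false rejections becomes too large for Chebyshev's inequality, and it also appears in the normal comparison method of Berman (1964). Heiny et al. (2026) pass this barrier for the maximum of a particular Gaussian field with $\rho=1/2$, moving from $r\le1/3$ to $r<1/2$. We know of no result on the FDP beyond (1) for general correlation patterns and sparse signals.

Benjamini and Yekutieli (2001) control the expected FDP under positive dependence. Storey et al. (2004) allow general weak dependence, but need a positive fraction of signals. Shang and Guo (2026) bound the expected FDP when correlations decay with the lag. Some restriction is necessary: BH can exceed its level for two-sided Gaussian tests (Dobriban, 2026; Lei, 2026), even when eigenvalues are bounded below (Wei, 2026).

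Our proofs borrow several ideas. Lemma 6 uses the change of measure familiar from Gaussian multiplicative chaos (Kahane, 1985). Its use of semi-log-convexity to obtain anti-concentration is in the spirit of Eldan and Lee (2018) and Lehec (2016). Lemma 8 adapts the link between small-set expansion and large eigenvalues found by Arora et al. (2015). The first three examples build on the two-level random energy model (Derrida, 1985), the scaling of Hüsler and Reiss (1989), and the sparse mixtures of Ingster (1997), respectively.

**Organization of paper.** Section 2 describes the model and the procedure. Section 3 states the guarantees, and Section 4 the examples. Section 5 is a discussion. Proofs are in the Appendix.

**Notation.** Let $\mathcal I_q=\{1,\dots,q\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\Lambda_{\min}$ for the smallest eigenvalue, $\mathbb I$ for an indicator, and $\bar\Phi$ for the standard normal tail. Limits are as $n,q\to\infty$. Positive constants $c,C$ may change between lines.

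## 2 The Simultaneous Testing Framework

### 2.1 Formulation

Fix $K\ge2$ and put $h:=K-1$. We observe $K$ independent data sets

$$\mathbf Y^k=\mathbf X^k\mathbf B^k+\mathbf E^k,\qquad k\in\mathcal I_K.$$

The matrices $\mathbf X^k$ and $\mathbf E^k$ are independent, with $n$ independent rows from $\mathcal N_p(0,\Sigma_x^k)$ and $\mathcal N_q(0,\Sigma_y^k)$, respectively. Let $\mathcal X:=\{\mathbf X^k\}$. Write $\sigma_{jj}^k$ for the diagonal entries of $\Sigma_y^k$, and $\mathbf R^k=(r_{jl}^k)$ for its correlation matrix.

Fix an upper-layer node $i$, and let $\sigma^k_{x,i,-i}$ be its variance given the other upper-layer nodes. We test

$$H_0^{j}:\ b_{ij}^1=\dots=b_{ij}^K,\qquad j\in\mathcal I_q.$$

Let $\mathcal H_0$ be the set of true nulls and $\pi_0:=|\mathcal H_0|/q$. Define the signal strengths and the number of strong signals by

$$\mu_j^2:=\min_{b\in\mathbb R}\sum_k\frac{n\sigma^k_{x,i,-i}(b_{ij}^k-b)^2}{\sigma_{jj}^k},\qquad s:=\big|\{j:\mu_j\ge4\sqrt{\log q}\}\big|.$$

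For $K=2$, the signal condition of MM is $s\to\infty$.

### 2.2 Algorithm

Let $\widehat{\mathbf B}^k$ estimate $\mathbf B^k$, and let $\widehat\zeta^k$ estimate the coefficients of node $i$ on the rest of the upper layer. Let $\mathbf e^k$ be the unit vector along $\mathbf X_i^k-\mathbf X_{-i}^k\widehat\zeta^k$, and $m^k:=(\mathbf e^k)^T\mathbf X_i^k$. Write $G(t):=P(\chi_h^2\ge t^2)$ for $t\ge0$.

**Algorithm 1** (Simultaneous tests at a fixed level $\alpha\in(0,1)$)

1. Compute
$$\hat c_j^k=\hat b_{ij}^k+\frac{(\mathbf e^k)^T(\mathbf Y_j^k-\mathbf X^k\widehat{\mathbf B}_j^k)}{m^k},\qquad \hat\sigma_{jj}^k=\frac{\|\mathbf Y_j^k-\mathbf X^k\widehat{\mathbf B}_j^k\|^2}{n}.$$
2. Compute $d_j=\min_{b}\big\{\sum_k(m^k)^2(\hat c_j^k-b)^2/\hat\sigma_{jj}^k\big\}^{1/2}$.
3. With $R(\tau):=|\{j:d_j\ge\tau\}|$, set $\hat\tau=\inf\{\tau\ge0:qG(\tau)\le\alpha\max(R(\tau),1)\}$.
4. Reject $H_0^j$ if $d_j\ge\hat\tau$.

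The statistic $d_j^2$ is that of Cochran (1954). For $K=2$ the procedure is Algorithm 3 of MM. Their variance estimates agree with ours, by the likelihood equations for the diagonal of their refitted precision matrix. Put

$$V(\tau):=|\{j\in\mathcal H_0:d_j\ge\tau\}|,\qquad FDP(\tau):=\frac{V(\tau)}{\max(R(\tau),1)},\qquad FDR:=E\,FDP(\hat\tau).$$

We use generic conditions on the estimators.

**(A1)** For each $k$, the diagonal of $\Sigma_x^k$ is bounded, $\widehat\zeta^k$ depends only on $\mathcal X$, and
$$\|(\mathbf X_{-i}^k)^T\mathbf e^k\|_\infty=O_P(\sqrt{\log 2p}),\qquad (m^k)^2/(n\sigma^k_{x,i,-i})\xrightarrow{P}1.$$

**(A2)** $D_B:=\max_{j,k}\|\widehat{\mathbf B}_j^k-\mathbf B_j^k\|_1/\sqrt{\sigma_{jj}^k}=o_P\big((\log(2p)\log q)^{-1/2}\big)$.

**(A3)** $\log(pq)=o(n^{1/2})$.

**Remark.** Condition (A1) is the usual property of nodewise regression, and follows from (T1) and (E4) of MM. If the error variances are bounded below, their rate (T3) gives (A2) whenever $\log(2p)\log(pq)\log q=o(n)$. Thus the whole range $\log q=o(n^{1/2})$ is available for bounded $p$, and $\log q=O(n^\xi)$ with any $\xi<1/2$ is available for $p$ polynomial in $n$. The usual bounds on $D_B$ for the columnwise lasso do not involve the error correlations.

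## 3 False discoveries under strong dependence

We keep the counting part of (D1), but allow any exponent below one.

**(D)** For some $\theta>0$ and $0<\rho<1$, each row of each $\mathbf R^k$ has at most $Cq^\rho$ entries of absolute value at least $\gamma:=(\log q)^{-2-\theta}$.

### 3.1 Control of the false discovery proportion

**Theorem 1.** *Assume (A1)–(A3), (D) and $s\to\infty$. Suppose that $\min_k\Lambda_{\min}(\mathbf R^k)\ge(\log q)^{-\kappa}$ for some $0<\kappa<1$. Then*

$$FDP(\hat\tau)\le\alpha\pi_0+o_P(1),\qquad FDR\le\alpha\pi_0+o(1).$$

**Remark.** The asymptotic theory of MM assumes, in their condition (E2), that the eigenvalues of $\Sigma_y^k$ are bounded above and below. The upper bound alone limits each row to polylogarithmically many entries above $\gamma$. Theorem 1 drops that bound and weakens the lower one.

Outside (1), the variance of $V(\tau)$ can be polynomially larger than its squared mean. The proof shows that this variance comes from events that almost never occur. Under a suitable change of measure, the mass of a correlated cluster grows so fast with the threshold that it is comparable to the mean only over a very short range of thresholds.

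### 3.2 Exact calibration

**Theorem 2.** *Assume (A1)–(A3), (D), $s\to\infty$ and $s\ge q^\beta$ for some $0\le\beta<1$. Suppose that $|r_{jl}^k|\le r$ for all $k$ and $j\ne l$, where $0<r<1$ and*

$$\rho+(1-\beta)r<1.\tag{2}$$

*Then the following hold.*

*(I) $FDP(\hat\tau)-\alpha\pi_0\xrightarrow{P}0$ and $FDR-\alpha\pi_0\to0$.*

*(II) $\inf_{0\le\tau\le\hat\tau}FDP(\tau)\ge\alpha\pi_0-o_P(1)$.*

When $\pi_0$ is bounded away from zero, part (I) is the conclusion stated by MM. Part (II) says that a common threshold with an asymptotically smaller FDP cannot make more discoveries than BH.

## 4 Examples

**Theorem 3.** *Each of the following occurs along a sequence of models with $p=1$, a common error covariance, least squares estimates $\widehat{\mathbf B}^k$, $s\to\infty$ and $\pi_0\to1$. In (I)–(III), conditions (A1)–(A3) hold. The number $\varepsilon\in(0,1)$ is arbitrary.*

*(I) Let $r,\rho\in(0,1)$ and $\beta\in[0,1)$ satisfy $\rho+(1-\beta)r>1$. All hypotheses of Theorems 1 and 2 except (2) hold, yet $FDP(\hat\tau)\xrightarrow{P}0$ and the fraction of false nulls rejected tends to zero. For a deterministic threshold $\tau'$, $FDP(\tau')\xrightarrow{P}0$ and this fraction tends to one.*

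*(II) Condition (D) holds for every $\rho\in(0,1)$, $\Lambda_{\min}(\mathbf R^k)=1/\log q$, and*

$$\liminf P\big(FDP(\hat\tau)\ge1-\varepsilon\big)>0.\tag{3}$$

*(III) $K=2$, each error is correlated with only $o(q)$ others, the largest correlation tends to zero, $\Lambda_{\min}(\mathbf R^k)\to1$, and (3) holds.*

*(IV) $K=2$, the errors are independent, $\log q\sim c\sqrt n$ for a given $c>0$, and $FDP(\hat\tau)\ge\min(1,\alpha e^{c^2/2})-o_P(1)$.*

Part (III) shows that independence of almost all pairs of errors does not suffice when signals are sparse.

## 5 Discussion

### 5.1 Improvement over existing guarantees

| Requirement | MM, under (D1) | This paper | Sharp by |
|---|---|---|---|
| Neighborhoods, for control | $\rho<\frac{1-r}{1+r}$ | $\rho<1$ | Theorem 3(III) |
| Neighborhoods, for calibration | $\rho<\frac{1-r}{1+r}$ | $\rho<1-(1-\beta)r$ | Theorem 3(I) |
| Smallest eigenvalue, for control | bounded below | $(\log q)^{-\kappa}$, $\kappa<1$ | Theorem 3(II) |
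| Growth of $\log q$ | $O(n^\xi)$, $\xi<3/23$ | $o(n^{1/2})$ | Theorem 3(IV) |

### 5.2 Remaining challenges

We do not know whether the eigenvalue condition in Theorem 1 can be replaced by a fixed bound $r<1$ on correlations. Equality in (2) is not treated. Examples (II) and (III) concern the FDP, and do not assert that its expectation exceeds $\alpha$. Finally, the proofs rely on Gaussian errors and give only logarithmic rates of convergence.

## References

- Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
- Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.
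- Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Cochran, W. G. (1954). The combination of estimates from different experiments. *Biometrics* 10.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
- Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167.
- Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.
- Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7.
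- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lehec, J. (2016). Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Ann. Fac. Sci. Toulouse* 25.
- Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.
- Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42.
- Majumdar, S. and Michailidis, G. (2022). Joint estimation and inference for data integration problems based on multiple multi-layered Gaussian graphical models. *J. Mach. Learn. Res.* 23. arXiv:1803.03348.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
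- Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.
- Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *J. R. Stat. Soc. B* 66.
- Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

# Appendix

## A Proofs of main results

We use five standard facts. Below, $\eta$ is standard normal and $\omega$ is uniform on the unit sphere of $\mathbb R^h$.

**(F1)** The density $g=-G'$ satisfies $g(t)/G(t)\le1+t$ for all $t\ge0$, and $g(t)/G(t)\ge t/2$ for large $t$. Also $\log G(t)\sim-t^2/2$.

**(F2)** For $z\ge0$, the density of $\|z\omega+\eta\|$ is
$$g_z(t)=g(t)\,Ee^{zt\omega_1-z^2/2}\asymp t^{h-1}(1+zt)^{-(h-1)/2}e^{-(t-z)^2/2}.$$
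Hence $g_z\le C$ everywhere, and $g_z(t)\ge c$ when $z$ is large and $|t-z|$ is bounded.

**(F3)** (Chen et al., 2015, Theorem 1.) If standard normal vectors $\xi_j$ are jointly Gaussian with joint covariance at most $b\mathbf I$, then $P(\xi_j\in A_j\text{ for all }j)\le\prod_jP(\xi_j\in A_j)^{1/b}$.

**(F4)** (Nelson, 1973.) For independent standard normals $U,\eta$ and $\Delta>0$,
$$\big\|E[f(\sqrt rU+\sqrt{1-r}\,\eta)\mid U]\big\|_{L^{1+\Delta}}\le\|f(U)\|_{L^{1+r\Delta}}.$$

**(F5)** (Ledoux and Talagrand, 1991, Theorem 3.11.) Let $f$ be smooth with bounded derivatives and $\partial_j\partial_lf\ge0$ for $j\ne l$. The expectation of $f$ at a centered Gaussian vector does not decrease when covariances increase and variances stay fixed.

### Proof of Theorem 1

We first reduce to a Gaussian problem, and then bound the number of small Gaussian $p$-values at all levels simultaneously.

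**Lemma 4.** *Under (A1)–(A3) there are a $\sigma$-field $\mathcal F$, random vectors $\xi_j\in\mathbb R^h$, and $\mathcal F$-measurable $\vartheta_j\in\mathbb R^h$ and $u_j\ge0$, with the following properties. Put $P_j:=G(\|\xi_j\|)$.*

*(a) Given $\mathcal F$, the $\xi_j$ are standard normal and jointly Gaussian. Their cross-covariances satisfy $\|\mathbf C_{jl}\|\le\max_k|r_{jl}^k|$, and their joint covariance is at least $\min_k\Lambda_{\min}(\mathbf R^k)\,\mathbf I$. If all $\Sigma_y^k$ equal one correlation matrix, then $\mathbf C_{jl}=r_{jl}\mathbf I$.*

*(b) Uniformly in $j$, $d_j=(1+o_P(1))\|\vartheta_j+\xi_j\|+o_P(1)$ and $\|\vartheta_j\|=(1+o_P(1))\mu_j$.*

*(c) With probability tending to one, $|\log G(d_j)-\log P_j|\le u_j$ for all $j\in\mathcal H_0$. Moreover, $\max_jEe^{u_j}\to1$ and*
$$\max_ju_j=o(1)+O_P\big((\log^3q/n)^{1/2}\big)=o_P(\sqrt{\log q}).$$

We apply the Gaussian results conditionally on $\mathcal F$, in the following setting. Since they hold along every admissible sequence, they hold uniformly over the setting.

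**Setting (G).** The vectors $\xi_1,\dots,\xi_q\in\mathbb R^h$ are standard normal and jointly Gaussian. The neighborhoods $S_j:=\{l:\|\mathbf C_{jl}\|\ge\gamma\}$, which contain $j$, have size at most $Cq^\rho$. We are given $A\subseteq\mathcal I_q$, weights $1\le w_j\le e^{\sqrt{\log q}}$ with $\bar w:=q^{-1}\sum_{j\in A}w_j\le2$, and $x_q\le1$ with $qx_q\to\infty$. Put

$$L(x):=\frac1{qx}\sum_{j\in A}\mathbb I(P_j\le w_jx).$$

**Lemma 5.** *In Setting (G), suppose the joint covariance is at least $(\log q)^{-\kappa}\mathbf I$ with $0<\kappa<1$. Then $\sup_{x_q\le x\le1}L(x)\le\bar w+o_P(1)$.*

Since $R$ is nonincreasing and $G$ is continuous, approaching $\hat\tau$ from either side gives $qG(\hat\tau)=\alpha\max(R(\hat\tau),1)$. Therefore

$$FDP(\hat\tau)=\alpha\,\frac{V(\hat\tau)}{qG(\hat\tau)}.\tag{4}$$

By a union bound, $\max_j\|\xi_j\|\le1.5\sqrt{\log q}$ with probability tending to one. By Lemma 4(b), all $s$ strong signals then have $d_j\ge2\sqrt{\log q}\ge G^{-1}(\alpha s/q)$. Hence

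$$P\big(G(\hat\tau)\ge\alpha s/q\big)\to1.\tag{5}$$

Take $A=\mathcal H_0$, $w_j=e^{u_j}$ and $x_q=\alpha s/(eq)$. By Lemma 4(c), $\bar w=\pi_0+o_P(1)$. With probability tending to one, the weights are admissible and $V(\tau)/(qG(\tau))\le L(G(\tau))$ for all $\tau$. Lemma 5, (4) and (5) give the bound on the FDP. Bounded convergence gives the bound on the FDR. ∎

The main step behind Lemma 5 is the following inequality, which holds for an arbitrary Gaussian field with unit variances.

**Lemma 6.** *Let $\pi$ be a measure of mass at most $2$ on the unit sphere of a Euclidean space, and let $\mathbf g$ be standard normal in that space. Fix $\epsilon\in(0,1)$ and $C_1>1$, and define*

$$M_z(dv):=e^{z\langle v,\mathbf g\rangle-z^2/2}\pi(dv),\qquad T(z):=(M_z\otimes M_z)\{(v,v'):\langle v,v'\rangle\ge\epsilon\}.$$

*There is a constant $C$, depending only on $\epsilon$ and $C_1$, such that for $z_0\ge C$,*

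$$E\sup_{z_0\le z\le C_1z_0}\min\big(1,\sqrt{T(z)}\big)\le\frac{C\log z_0}{z_0}.$$

### Proof of Theorem 2

The counterpart of Lemma 5 is now two-sided.

**Lemma 7.** *In Setting (G), suppose $\|\mathbf C_{jl}\|\le r<1$ for $j\ne l$ and $x_q\ge q^{-a}$, where $0<a\le1$ and $\rho+ar<1$. Then $\sup_{x_q\le x\le1}L(x)\le\bar w+o_P(1)$. If all $w_j=1$, then also $\inf_{x_q\le x\le1}L(x)\ge\bar w-o_P(1)$.*

It rests on the fact that a typical exceedance has few exceeding neighbors. Call $j$ *crowded at level $x$* if $P_j\le x$ and more than $q^{1-c}x$ indices $l\in S_j\setminus\{j\}$ have $P_l\le x$.

**Lemma 8.** *Under the conditions of Lemma 7, there is $c>0$ such that, for large $q$ and all $x\in[x_q,1]$, the expected number of indices crowded at level $x$ is at most $q^{1-c}x$.*

Keep $x_q=\alpha s/(eq)$. Take $a=1$ if $\beta=0$, and $a$ slightly larger than $1-\beta$ otherwise. Then Lemma 7 applies, and the upper bound in (I) follows as in Theorem 1.

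For the lower bound, fix $\varepsilon\in(0,1)$ and take $A=\{j\in\mathcal H_0:u_j\le\varepsilon\}$ with unit weights. By Lemma 4(c), $\bar w=\pi_0-o_P(1)$, and with probability tending to one,

$$\frac{V(\tau)}{qG(\tau)}\ge e^{-\varepsilon}L\big(e^{-\varepsilon}G(\tau)\big)\quad\text{for all }\tau.$$

For $\tau\le\hat\tau$, the definition of $\hat\tau$ gives $FDP(\tau)\ge\alpha V(\tau)/(qG(\tau))$. Apply (5) and Lemma 7, and let $\varepsilon\to0$. This proves (II) and completes (I). ∎

### Proof of Theorem 3

Take $\Sigma_x^k=1$, and let all $\Sigma_y^k$ equal one correlation matrix. In (I)–(III) take $n=q$. Then (A1)–(A3) hold and $\max_ju_j=o_P(1)$. By Lemma 4(a), we may specify the correlation matrix through a factor representation of the $\xi_j$. All factors $U$ and noises $\eta$ below are independent and standard normal.

*Part (I).* Split the nodes into blocks of size $\lfloor q^\rho\rfloor$, with at most one smaller block. For $j$ in block $b$, let $\xi_j=\sqrt rU_b+\sqrt{1-r}\,\eta_j$. With probability tending to one, all $\|U_b\|$ are at most $t_1:=\sqrt{2(1-\rho)\log q}+1$.

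Let $\tau'=\sqrt{2a_1\log q}$, where $(1-\rho)/r<a_1<1-\beta$. Given $\xi_j$, the factor $U_b$ has law $\mathcal N(\sqrt r\xi_j,(1-r)\mathbf I)$. So the expected number of $j$ with $\|\xi_j\|\ge\tau'-1$ and $\|U_b\|\le t_1$ is at most

$$qG(\tau'-1)\,G\Big(\frac{\sqrt r(\tau'-1)-t_1}{\sqrt{1-r}}\Big)=q^{1-a_1-(\sqrt{ra_1}-\sqrt{1-\rho})^2/(1-r)+o(1)}.$$

The exponent is below $\beta$ when $a_1$ is close enough to $1-\beta$. Fix such an $a_1$. Then $V(\tau')=o_P(q^\beta)$.

Choose $a_2\in(a_1,1-\beta)$. Give $s=\lceil q^\beta\log q\rceil$ nodes the strength $4\sqrt{\log q}$, and $s'=s\lceil\log q\rceil$ nodes the strength $\sqrt{2a_2\log q}$. All others are null. By (5) and Theorem 1, $s\le R(\hat\tau)\le Cs'$ with probability tending to one. Hence $\hat\tau=(1+o_P(1))\sqrt{2(1-\beta)\log q}$, which exceeds $\tau'$.

Both false discovery proportions are thus at most $V(\tau')/s=o_P(1)$. By Lemma 4(b), all but a vanishing fraction of the $s'$ weaker signals have $\tau'<d_j<\hat\tau$. Since $s=o(s')$, part (I) follows.

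*Parts (II) and (III).* Use $s=\lceil\log q\rceil$ strong signals, placed on nodes with independent errors, and no other signals. Let $G(t_0)=\alpha s/(2q)$ and $N_0:=|\{j\in\mathcal H_0:\|\xi_j\|\ge t_0\}|$. By (5) and Lemma 4(c), neither of which uses (D), $V(\hat\tau)\ge N_0$ with probability tending to one. So it suffices to prove

$$\liminf P(N_0\ge s/\varepsilon)>0.\tag{6}$$

Nodes left over in the divisions below are given independent errors.

For (II), split the nulls into blocks of size $\lceil3s/\varepsilon\rceil$. Let $\xi_j=\sqrt{1-\lambda}\,U_b+\sqrt\lambda\,\eta_j$ with $\lambda=1/\log q$. By (F1), $G(t_0/\sqrt{1-\lambda})\ge cs/q$. The number of blocks has order $q/s$, so with probability bounded below some block has $\sqrt{1-\lambda}\|U_b\|\ge t_0$. Given the factors, the members of that block exceed $t_0$ independently, each with probability at least $1/2$. This proves (6).

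For (III), first fix a large integer $D$ and put $Q=D^8$. Define $t_*$ and $y$ by

$$DQ\,\bar\Phi(t_*)=1,\qquad y=t_*-\sqrt{t_*^2-2\log Q}.$$

Then $e^{yt_*-y^2/2}=Q$, and $y\sim2t_*/3$ as $D\to\infty$. Divide the nulls equally among the types $(b_1,\dots,b_D)\in\mathcal I_Q^D$. For a node of that type, put

$$\xi_j=\frac y{t_0}\sum_{d=1}^DU_{d,b_d}+\sqrt{1-Dy^2/t_0^2}\;\eta_j.$$

Each node is correlated with at most $qD/Q=q/D^7$ others. As $q\to\infty$,

$$\frac{P(\xi_j\ge t_0\mid U)}{\bar\Phi(t_0)}\to\prod_de^{yU_{d,b_d}-y^2/2}.$$

The conditional law of large numbers now gives

$$\frac{N_0}{s}\ge\frac\alpha4\prod_{d=1}^DZ_d-o_P(1),\qquad Z_d:=\frac1Q\sum_{b=1}^Qe^{yU_{d,b}-y^2/2}.\tag{7}$$

Let $Z_d'$ keep only the terms with $U_{d,b}\le t_*$. As $D\to\infty$, Mills' ratio gives

$$1-EZ_d'=\bar\Phi(t_*-y)\sim3/D,\qquad \operatorname{Var}Z_d'\le Q^{-1}e^{y^2}\bar\Phi(2y-t_*)\sim3/D.$$

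A product of $D-1$ of these variables thus has mean tending to $e^{-3}$ and second moment at most one. By the Paley–Zygmund inequality, it exceeds $e^{-4}$ with probability at least some $c>0$.

Fix $H>0$. Let $N_1$ count the pairs $(d,b)$ with $U_{d,b}\ge t_*+H/y$ and $\prod_{d'\ne d}Z'_{d'}\ge e^{-4}$. By independence, $EN_1\ge(c-o(1))e^{-3H/2}$. Also $EN_1^2\le2$, since $N_1$ is at most a binomial variable of mean one. So $P(N_1\ge1)$ is bounded below uniformly in large $D$. On this event, $\prod_dZ_d\ge e^{H-4}$.

Choose $H$ with $\alpha e^{H-4}/4>1/\varepsilon$. Then (7) gives (6) with a bound independent of $D$. Finally, let $D\to\infty$ slowly enough that half of this bound is retained and $Dy^2/t_0^2\to0$. This proves (III).

*Part (IV).* Use $s=\lceil\log q\rceil$ signals, so large that all are rejected with probability tending to one. Given $\mathcal X$, the null statistics are independent and have the form $d_j=|\xi_j|/\sqrt{W_j}$. Here $W_j$ is independent of $\xi_j$, and is a convex combination of two independent $\chi^2_{n-1}/n$ variables with weights tending to $1/2$. Hence $\sqrt n(W_j-1)$ converges in law to a standard normal $\eta$.

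If $G(t)\asymp s/q$, then $t^2/2\sim c\sqrt n$, so $G(t\sqrt{W_j})/G(t)$ converges in law to $e^{-c\eta}$. By Fatou's lemma,

$$P(d_j\ge t\mid\mathcal X)/G(t)\ge e^{c^2/2}-o_P(1).$$

For fixed $\delta>0$, on the event $FDP(\hat\tau)\le1-\delta$ we have $\alpha s\le qG(\hat\tau)\le\alpha s/\delta$. The law of large numbers on arbitrarily fine fixed grids of this range gives $V(\hat\tau)/(qG(\hat\tau))\ge e^{c^2/2}-o_P(1)$ on that event. Apply (4) and let $\delta\to0$. ∎

## B Proofs of auxiliary results

### Proof of Lemma 4

Define

$$Z_j^k:=\frac{(\mathbf e^k)^T\mathbf E_j^k}{\sqrt{\sigma_{jj}^k}},\qquad \chi_j^k:=\frac{\|\mathbf E_j^k\|^2}{\sigma_{jj}^k}-(Z_j^k)^2.$$

Given $\mathcal X$, the vectors $(Z_j^k)_j$ are independent across $k$ with laws $\mathcal N(0,\mathbf R^k)$. They are independent of the array $(\chi_j^k)$, whose entries are $\chi^2_{n-1}$. Let $\mathcal F$ be generated by $\mathcal X$ and this array.

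Let the columns of the $K\times h$ matrix $\mathbf O_j$ be an orthonormal basis of the complement of $(m^k/\sqrt{\sigma_{jj}^k})_k$. Put

$$\xi_j:=\mathbf O_j^T(Z_j^k)_k,\qquad\vartheta_j:=\mathbf O_j^T\big(m^kb_{ij}^k/\sqrt{\sigma_{jj}^k}\big)_k.$$

Then $\mathbf C_{jl}=\mathbf O_j^T\operatorname{diag}(r_{jl}^1,\dots,r_{jl}^K)\mathbf O_l$. When all error variances are one, we use the same $\mathbf O_j$ for every $j$. This proves (a). By (A1), $\|\vartheta_j\|=(1+o_P(1))\mu_j$ uniformly in $j$.

The definition of $\hat c_j^k$ gives

$$m^k(\hat c_j^k-b_{ij}^k)=(\mathbf e^k)^T\mathbf E_j^k+(\mathbf e^k)^T\mathbf X_{-i}^k(\mathbf B_{-i,j}^k-\widehat{\mathbf B}_{-i,j}^k).$$

Let $d_j^0$ be the statistic computed with the true variances. By (A1) and (A2),

$$\max_j\big|d_j^0-\|\vartheta_j+\xi_j\|\big|=O_P(D_B\sqrt{\log2p})=o_P(1/\sqrt{\log q}).\tag{8}$$

Gaussian tail bounds give $\max_l\|\mathbf X_l^k\|^2=O_P(n)$ and $\max_{l,j}|(\mathbf X_l^k)^T\mathbf E_j^k|/\sqrt{\sigma_{jj}^k}=O_P(\sqrt{n\log(pq)})$. Expanding the residual sum of squares, we obtain

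$$\max_{j,k}\Big|\frac{\hat\sigma_{jj}^k}{\sigma_{jj}^k}-\frac{\chi_j^k}n\Big|=O_P\Big(\frac{\log q}n+D_B\sqrt{\frac{\log(pq)}n}+D_B^2\Big)=o_P\Big(\frac1{\log q}\Big).\tag{9}$$

Put $v_j:=\max_k|\chi_j^k/n-1|$, so that $\max_jv_j=O_P(\sqrt{\log q/n})$. The ratio $(d_j/d_j^0)^2$ lies between the smallest and largest of the numbers $\sigma_{jj}^k/\hat\sigma_{jj}^k$. Together with (8) and (9), this proves (b).

For nulls we have $\vartheta_j=0$. On the event $\max_j\|\xi_j\|\le1.5\sqrt{\log q}$, it follows that, uniformly over nulls,

$$\big|d_j-\|\xi_j\|\big|\le2v_j\sqrt{\log q}+o_P(1/\sqrt{\log q}).$$

By (F1), the first claim of (c) holds with $u_j=4v_j\log q+\delta_n$, for a deterministic $\delta_n\to0$. The variables $\sqrt n\,v_j$ have a uniformly bounded exponential moment and $\log q=o(\sqrt n)$, so $\max_jEe^{u_j}\to1$. The last claim follows from the bound on $\max_jv_j$. ∎

### Proof of Lemma 5

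Fix $\varepsilon>0$, and let $\mathcal G$ consist of $1$ and the points $x_q(1+\varepsilon)^b\le1$, $b=0,1,\dots$. Then

$$|\mathcal G|=O(\log q),\qquad\sum_{x\in\mathcal G}\frac1{qx}\to0.\tag{10}$$

Since $xL(x)$ is nondecreasing and $\varepsilon$ is arbitrary, it suffices to bound $L$ on $\mathcal G$.

*Step 1: smoothing.* Put $\lambda=(\log q)^{-\kappa}$. By the eigenvalue bound, we can write $\xi_j=\sqrt{1-\lambda}\,U_j+\sqrt\lambda\,\eta_j$. Here the $U_j$ are standard normal and jointly Gaussian, and the $\eta_j$ are independent of each other and of $U$. Let

$$\ell_j(x):=x^{-1}P(P_j\le w_jx\mid U).$$

Conditional independence gives $E(L(x)-q^{-1}\sum_{j\in A}\ell_j(x))^2\le2/(qx)$. By (10), this difference is uniformly $o_P(1)$ on $\mathcal G$.

Call $x$ *small* if $x<q^{-(1-\rho)/3}$. For small $x$, put

$$t=G^{-1}(x),\qquad t_j=G^{-1}(w_jx),\qquad z=\sqrt{1-\lambda}\,t.$$

By (F1), $c\log q\le z^2\le3\log q$ and $0\le t-t_j\le C$. Define

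$$\tilde\ell_j:=\ell_j\,\mathbb I\big(\big|\|U_j\|-\sqrt{1-\lambda}\,t_j\big|\le2\big)$$

for small $x$, and $\tilde\ell_j:=\ell_j$ otherwise. Given $\xi_j$, the vector $U_j$ has law $\mathcal N(\sqrt{1-\lambda}\,\xi_j,\lambda\mathbf I)$. Therefore, for small $x$,

$$E(\ell_j-\tilde\ell_j)\le w_j\Big[\frac{G(t_j+1)}{G(t_j)}+G(\lambda^{-1/2})\Big]=w_j\,o(1/\log q).$$

By (10), it remains to bound $\tilde L(x):=q^{-1}\sum_{j\in A}\tilde\ell_j(x)$ on $\mathcal G$.

*Step 2: neighboring pairs.* Let $W(x):=q^{-2}\sum_{j\in A}\sum_{l\in A\cap S_j}\tilde\ell_j\tilde\ell_l$. We claim that

$$\max_{x\in\mathcal G}W(x)=O_P\big((\log q)^{\kappa-1}(\log\log q)^2\big).\tag{11}$$

If $x$ is not small, then $W(x)\le Cq^{\rho-1}x^{-2}\le Cq^{-(1-\rho)/3}$.

Suppose $x$ is small. By Bayes' formula, $\ell_j/w_j$ is the density of $\|U_j\|$ given $\|\xi_j\|\ge t_j$, divided by $g$ and evaluated at $\|U_j\|$. That conditional density is a mixture of densities from (F2) rescaled by $\sqrt\lambda$, so it is at most $C\lambda^{-1/2}$. Where $\tilde\ell_j>0$, we also have $g_z(\|U_j\|)\ge c$. Hence

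$$\tilde\ell_j\le C\lambda^{-1/2}w_j\,E_\omega e^{z\langle\omega,U_j\rangle-z^2/2}.$$

Represent $\langle\omega,U_j\rangle=\langle v_{j,\omega},\mathbf g\rangle$, with unit vectors $v_{j,\omega}$ and a standard normal $\mathbf g$. Let $\pi$ be the image of $q^{-1}\sum_{j\in A}w_j\delta_j\otimes d\omega$ under $(j,\omega)\mapsto v_{j,\omega}$. Take $\epsilon=(1-\rho)/6$ in Lemma 6. Then

$$W(x)\le C\lambda^{-1}\big(T(z)+T'(z)\big),$$

where $T'(z)$ is the mass of the pairs with $l\in S_j$ and $\langle v_{j,\omega},v_{l,\omega'}\rangle<\epsilon$. Its mean satisfies

$$ET'(z)\le Cq^{\rho-1}e^{\sqrt{\log q}}e^{\epsilon z^2}\le q^{-(1-\rho)/2+o(1)}.$$

Lemma 6 gives $\sup T(z)=O_P((\log\log q)^2/\log q)$ over the relevant range of $z$. This proves (11).

*Step 3: tuples without neighbors.* Put $J=\lceil(\log\log q)^2\rceil$. Expand $\tilde L(x)^J$ as a sum over $J$-tuples. Let $\Psi(x)$ be the contribution of tuples in which no entry lies in the neighborhood of another. Then

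$$\tilde L(x)^J\le\Psi(x)+J^2W(x)\tilde L(x)^{J-2}.\tag{12}$$

A tuple counted in $\Psi$ has distinct entries, and its vectors $\xi_j$ have joint covariance at most $(1+J\gamma)\mathbf I$. Conditional independence and (F3) give, with products over the tuple,

$$E\prod_j\tilde\ell_j\le x^{-J}\prod_j(w_jx)^{1/(1+J\gamma)}\le x^{-J^2\gamma}\prod_jw_j\le2\prod_jw_j.$$

Thus $E\Psi(x)\le2\bar w^J$.

By (11), $J^2\max_{\mathcal G}W\le\varepsilon^2/2$ with probability tending to one. On that event, (12) shows that $\tilde L(x)\ge\bar w+\varepsilon$ implies $\Psi(x)\ge(\bar w+\varepsilon)^J/2$. By Markov's inequality, the latter has probability at most $4(1+\varepsilon/2)^{-J}=o(1/\log q)$. A union bound over $\mathcal G$ completes the proof. ∎

### Proof of Lemma 6

Put $I=[z_0-1,C_1z_0+1]$, $b=\epsilon(z_0-1)/2$ and $\delta=z_0^{-6}$. For $z\in I$, write $|M_z|$ for the total mass of $M_z$, and define

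$$H_z(v):=M_z\{v':\langle v,v'\rangle\ge\epsilon\},\qquad Q_z:=\int\big(z-\langle v,\mathbf g\rangle-b/2\big)_+\,M_z(dv).$$

Weighting by $e^{z\langle v,\mathbf g\rangle-z^2/2}$ turns the law of $\mathbf g$ into that of $\mathbf g+zv$. Hence $E|M_z|\le2$ and $EQ_z\le e^{-b^2/8}$. For large $z_0$, the event

$$\mathcal E_z:=\{|M_z|\le z_0^2,\ Q_z\le\delta\}$$

therefore has probability at least $1-3z_0^{-2}$.

Call $v$ *heavy* if $H_z(v)\ge\delta$. In each pair counted by $T(z)$, either both points are heavy or at least one is not. So $T(z)\le M_z(\text{heavy})^2+2\delta|M_z|$, and

$$E\min\big(1,\sqrt{T(z)}\big)\le5z_0^{-2}+E\big[M_z(\text{heavy})\,\mathbb I(\mathcal E_z)\big].\tag{13}$$

Let $\mathcal Z(v,\mathbf g)$ be the set of $z\in I$ for which, after $\mathbf g$ is replaced by $\mathbf g+zv$, the point $v$ is heavy and $\mathcal E_z$ holds. The same change of measure shows that the last term of (13) equals

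$$\int P\big(z\in\mathcal Z(v,\mathbf g)\big)\,\pi(dv).$$

We now bound the length of $\mathcal Z(v,\mathbf g)$ for each fixed $v$ and $\mathbf g$. Assume it is nonempty. The logarithm of the shifted $H_z(v)$ is

$$F(z):=\log\int_{\langle v,v'\rangle\ge\epsilon}\exp\big(z\langle v',\mathbf g\rangle+z^2\langle v,v'\rangle-z^2/2\big)\,\pi(dv').$$

Since $\langle v,v'\rangle\ge0$ in this integral, Hölder's inequality shows that $F(z)+z^2/2$ is convex.

At a point $z\in\mathcal Z(v,\mathbf g)$ we have $-6\log z_0\le F(z)\le2\log z_0$. The derivative $F'(z)$ is the average, under the normalized integrand, of

$$z\langle v,v'\rangle-\big(z-\langle v',\mathbf g+zv\rangle\big).$$

The first term is at least $2b$. The average of the bracket is at most $b/2+Q_z/H_z(v)\le b/2+1$, with both quantities evaluated at $\mathbf g+zv$. Hence $F'(z)\ge b$ for large $z_0$. Convexity now gives

$$F(z+y)\ge F(z)+by-y^2/2\ge F(z)+by/2,\qquad0\le y\le b.$$

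Consequently, two points of $\mathcal Z(v,\mathbf g)$ within distance $b$ are within distance $16(\log z_0)/b$. A bounded number of intervals of length $b$ cover $I$. So $\mathcal Z(v,\mathbf g)$ has Lebesgue measure at most $C(\log z_0)/z_0$. Integrating (13) and using Fubini's theorem,

$$E\int_I\min\big(1,\sqrt{T(z)}\big)\,dz\le C(\log z_0)/z_0.$$

Finally, either $T\equiv0$ or $\log T(z)+z^2$ is convex. In the second case, $\sqrt{T(z')}\ge e^{-1/2}\sqrt{T(z)}$ throughout one of the intervals $[z-1,z]$ and $[z,z+1]$, chosen according to the sign of $T'(z)$. The supremum in the lemma is therefore at most twice the last integral. ∎

### Proof of Lemma 7

Use the grid $\mathcal G$ from (10). For $x\in\mathcal G$, let $x'=\min(1,e^{\sqrt{\log q}}x)$. Obtain $L'(x)$ from $L(x)$ by deleting the indices crowded at level $x'$. Lemma 8 gives

$$0\le E(L-L')\le q^{-c+o(1)}.$$

Split $E(L')^2$ into diagonal terms, pairs of distinct neighbors, and pairs of non-neighbors. The first part is at most $2/(qx)$. The second is at most $q^{-c+o(1)}$, because each retained exceedance has at most $q^{1-c}x'$ exceeding neighbors. By (F3), the third is at most $(EL)^2x^{-2\gamma}$. Since $EL\le2$,

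$$\operatorname{Var}L'(x)\le\frac2{qx}+O\big((\log q)^{-1-\theta}\big).$$

By (10) and the inequalities of Chebyshev and Markov, $\max_{\mathcal G}|L-EL|=o_P(1)$. We have $EL\le\bar w$, with equality for unit weights. Monotonicity of $xL(x)$ extends both bounds from the grid to $[x_q,1]$. ∎

### Proof of Lemma 8

We need the following deterministic bound, proved at the end.

**Lemma 9.** *Let $\Pi$ be a symmetric nonnegative matrix with row sums at most one. Suppose $\mathbf 1_A^T\Pi\mathbf 1_A\le\phi|A|$ whenever $|A|\le2M$, where $M$ is a positive integer and $0<\phi\le1/16$. Then every row of $\Pi^J$ has Euclidean norm at most $(2\sqrt\phi)^J+4/\sqrt M$.*

Fix $x=G(t)\in[x_q,1]$. Put $\nu=qx\ge1$, $I_j=\mathbb I(P_j\le x)$ and $N=\sum_jI_j$. Define

$$\Pi_{jl}:=\frac1x\,E\frac{I_jI_l}{N+\nu}\quad(j\ne l),\qquad\Pi_{jj}:=0.$$

This matrix is symmetric and nonnegative, with row sums at most one. Put $\Delta=(1-\rho-ar)/4$ and $M=\lceil q^{\rho+\Delta}\rceil$. All bounds below are uniform in $x$.

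*Step 1: small sets.* Let $A$ be any set with $|A|\le2M$, and let $N_A=\sum_{j\in A}I_j$. The function $\psi(y)=y(y-1)/(y+\nu)$ is convex on $[0,\infty)$ and nondecreasing on the nonnegative integers. Since $N\ge N_A$,

$$\mathbf 1_A^T\Pi\mathbf 1_A\le x^{-1}E\psi(N_A).$$

Put $\delta=\Delta^2/12$ and $t'=(1-\delta)t$. Fix a finite set $\mathcal U$ of unit vectors such that every unit vector in $\mathbb R^h$ has inner product at least $1-\delta$ with one of them. Draw $\omega_j$ independently and uniformly from $\mathcal U$, and let

$$N'=\sum_{j\in A}\mathbb I(\langle\omega_j,\xi_j\rangle\ge t'),\qquad N''=\sum_{j\in A}I_j\,\mathbb I(\langle\omega_j,\xi_j\rangle\ge t').$$

Then $\psi(N')\ge N''(N''-1)/(N_A+\nu)$. Given $\xi$, each exceedance is kept in $N''$ independently, with probability at least $1/|\mathcal U|$. Hence $E\psi(N_A)\le|\mathcal U|^2E\psi(N')$.

Given the $\omega_j$, the variables $\langle\omega_j,\xi_j\rangle$ have unit variances and correlations at most $r$. If $f$ is a smooth nondecreasing approximation of the indicator, then $\psi(\sum_jf(y_j))$ has nonnegative mixed derivatives. By (F5) and dominated convergence, $E\psi(N')$ is at most its value when all these correlations equal $r$.

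In that case, given a standard normal factor $U$, the count is binomial with $|A|$ trials and success probability $p(U)=\bar\Phi((t'-\sqrt rU)/\sqrt{1-r})$. On the nonnegative integers, $\psi(y)\le\min(y,y(y-1)/\nu)$. Therefore, by (F4),

$$E\psi(N')\le E\min\Big(|A|p(U),\frac{|A|^2p(U)^2}\nu\Big)\le\frac{|A|^{1+\Delta}}{\nu^\Delta}\,Ep(U)^{1+\Delta}\le\frac{|A|^{1+\Delta}}{\nu^\Delta}\,\bar\Phi(t')^{\frac{1+\Delta}{1+r\Delta}}.$$

Mills' bounds give $\bar\Phi(t')/x\le C(1+t)e^{\delta t^2}\le q^{3\delta}$. Using $x\ge q^{-a}$, we obtain, for large $q$,

$$\frac{\mathbf 1_A^T\Pi\mathbf 1_A}{|A|}\le Cq^{6\delta}\Big(\frac{|A|}q\,q^{ar(1+\Delta)}\Big)^\Delta\le Cq^{\Delta^2/2-2\Delta^2}\le q^{-\Delta^2}.$$

By Lemma 9, there is a fixed even $J$ such that every row of $\Pi^J$ has norm at most $5/\sqrt M$.

*Step 2: strongly correlated pairs.* Put $b=\lceil\log q/\log\log q\rceil$ and $H_{jl}:=(\|\mathbf C_{jl}\|_F^2/h)^b$. The expression in parentheses is the correlation of $\|\xi_j\|^2$ and $\|\xi_l\|^2$. By the Schur product theorem, $\mathbf H$ is positive semidefinite with trace $q$. Its entries lie in $[0,1]$, and $H_{jl}\le\gamma^{2b}\le1/q$ for $l\notin S_j$.

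Apply Jensen's inequality in an orthonormal eigenbasis of $\Pi$, giving each eigenvector $v$ the weight $v^T\mathbf Hv/q$. Then apply the Cauchy–Schwarz inequality on each $S_j$. This yields

$$\Big(\frac{\operatorname{Tr}(\mathbf H\Pi)}q\Big)^J\le\frac{\operatorname{Tr}(\mathbf H\Pi^J)}q\le\frac1q+5\sqrt{\frac{\max_j|S_j|}M}\le Cq^{-\Delta/2}.$$

Let $\epsilon=(1-\rho)/4$. If $\|\mathbf C_{jl}\|\ge\epsilon$, then $H_{jl}\ge(\epsilon^2/h)^b=q^{-o(1)}$. Consequently,

$$\frac1q\sum_{j,l:\ \|\mathbf C_{jl}\|\ge\epsilon}\Pi_{jl}\le q^{-\Delta/(2J)+o(1)}.\tag{14}$$

*Step 3: conclusion.* Let $P^*$ be the law obtained by choosing $j$ uniformly and conditioning on $I_j=1$. Write $N=1+N_1+N_2+N_3$, where the three counts run over $l\ne j$ with $\|\mathbf C_{jl}\|$ in $[\epsilon,1]$, $[\gamma,\epsilon)$ and $[0,\gamma)$, respectively. For a small enough $c>0$, (14) and (F3) give

$$E^*\frac{N_1}{N+\nu}\le q^{-6c},\qquad E^*N_2\le Cq^\rho x^{1-2\epsilon}\le q^{-6c}\nu,\qquad E^*N_3\le\nu x^{-2\gamma}\le2\nu.$$

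By Markov's inequality, with $P^*$-probability at least $1-4q^{-2c}$,

$$N_1\le q^{-4c}(N+\nu),\qquad N_2\le q^{-4c}\nu,\qquad N_3\le q^{2c}\nu.$$

On this event $N+\nu\le8q^{2c}\nu$, so $N_1+N_2\le9q^{-2c}\nu\le q^{-c}\nu$ and $j$ is not crowded. The expected number of crowded indices is therefore at most $4q^{-2c}\nu\le q^{-c}\nu$. ∎

### Proof of Lemma 9

Let $v\ge0$ have at most $2M$ nonzero entries, and put $A_y=\{j:v_j>y\}$. For $y'\le y$,

$$\mathbf 1_{A_y}^T\Pi\mathbf 1_{A_{y'}}\le\min(|A_y|,\phi|A_{y'}|).$$

Use the first bound when $y'\le\sqrt\phi\,y$, and the second otherwise. Since $2\int_0^\infty y|A_y|\,dy=\|v\|^2$,

$$v^T\Pi v=2\int_0^\infty\!\!\int_0^y\mathbf 1_{A_y}^T\Pi\mathbf 1_{A_{y'}}\,dy'\,dy\le2\sqrt\phi\,\|v\|^2.$$

As $\Pi$ is nonnegative, all its principal submatrices of size at most $2M$ have norm at most $2\sqrt\phi$.

For any $v$, let $[v]$ keep its $M$ entries of largest absolute value. If $\|v\|_1\le1$, then $\|v-[v]\|\le1/\sqrt M$. The matrix $\Pi$ is a contraction in both $\ell_1$ and $\ell_2$. So for $\|v\|_1\le1$,

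$$\|\Pi v\|\le\|\Pi[v]\|+\frac1{\sqrt M}\le\big\|[\Pi[v]]\big\|+\frac2{\sqrt M}\le2\sqrt\phi\,\|v\|+\frac2{\sqrt M}.$$

Iterate this $J$ times from a coordinate vector, and use $2\sqrt\phi\le1/2$. ∎
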